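# Outlier eigenvalues of random matrices with correlations of all orders: a cumulant approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a large random system is often decided by a few eigenvalues outside the bulk of the spectrum. Baron, Jewell, Ryder and Galla used a path integral to express one such outlier through the mean and pair correlations of the matrix elements. We prove a formula that includes correlations of every order. It applies to real matrices whose joint cumulants, up to order (log N)², obey explicit scaling assumptions. Independence and invariance are not required. In an explicit region, limited by the convergence of the cumulant series, the formula gives the number and the almost sure limits of all the eigenvalues. When only pair correlations survive, this region is the whole exterior of the elliptic bulk. We also construct two ensembles with the same pair statistics, one stable and the other unstable.

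---

Whether a system with many interacting parts returns to equilibrium depends on the rightmost eigenvalue of its Jacobian. Since May's work on ecosystems [1], random matrices have been used to relate this eigenvalue to the statistics of the interactions.

The rigorous theory of outliers covers low-rank perturbations of matrices with independent elements [2], independent transpose pairs [3,4], or bi-unitarily invariant laws [5]. The circular law has also been extended to decaying correlations [6]. Other correlations have been treated by methods of statistical physics. Cyclic correlations deform the bulk into a hypotrochoid [7], and R-transforms describe the outliers of perturbed rotationally invariant matrices [8].

Baron, Jewell, Ryder and Galla [9] considered matrices with diagonal close to −1 and off-diagonal elements of mean μ/N and variance σ²/N. For distinct i, j, k, the correlation coefficients of $a_{ij}$ with $a_{ji}$, $a_{ki}$, $a_{ik}$ and $a_{kj}$ are Γ, γ/N, r/N and c/N. Their diagrammatic calculation gives

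$$\lambda_{\rm outlier}=-1+\mu+\frac{\mu}{2}\Big(1+\frac{\Gamma}{\gamma}\Big)\Big(\sqrt{1+4\gamma\sigma^2/\mu^2}-1\Big),\tag{1}$$

provided that higher moments decay fast enough. Related work suggests that this is one case of a more general law. Chain motifs of all lengths determine a network's transfer function [10]. Additional outliers arise from two-step chains [11] and from low-rank terms correlated with the noise [12].

Here we prove such a law from assumptions on the cumulants alone. The main difficulty is to exclude stray eigenvalues when no independence is available. We do this by resumming a diagrammatic expansion exactly at finite N and bounding every remaining diagram.

We first define the ensemble. Let $A=A_N$ be a real $N\times N$ random matrix with all moments finite. A *motif* $H$ is a list of $n\ge1$ index pairs $(i_1,j_1),\dots,(i_n,j_n)$, with repetitions allowed, viewed as a directed multigraph. Write $\kappa(H)$ for the joint cumulant of $a_{i_1j_1},\dots,a_{i_nj_n}$.

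Let $H$ have $v$ vertices, $k$ connected components and cycle rank $\beta=n-v+k$. A vertex is *plain* if its in-degree and out-degree are both one. Let $x$ be the sum of the degrees of the other vertices.

A *polygon* is a connected motif with all degrees equal to two; this includes a loop and a double edge. Put $y=0$ for polygons and $y=\beta+k-1$ otherwise. Thus $y=0$ exactly for trees and polygons. Three kinds of motif are singled out:

- a *cycle* is a polygon with all vertices plain;
- a *chain* is a directed path on $n+1$ distinct vertices;
- a *$(p,q)$-lens* is a polygon made of two directed paths, of lengths $p,q\ge1$, with a common start and a common end.

Fix $b>0$, $\varepsilon\in(0,\frac12]$ and a sequence $1\le\Lambda=N^{o(1)}$. Fix real numbers $\rho_n,\chi_n=O(b^n)$ and $s_{pq}=s_{qp}=O(b^{p+q})$, independent of $N$. We assume the following for all large $N$ and all motifs with $n\le L:=(\log N)^2$.

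**(A1)** If $H$ is a cycle, a chain or a $(p,q)$-lens, then $N^{v-1}\kappa(H)$ is within $\Lambda b^nN^{-\varepsilon}$ of $\rho_n$, $\chi_n$ or $s_{pq}$, respectively.

**(A2)** For every $H$, $\ |\kappa(H)|\le b^n\Lambda^{x+k}N^{k-v-\varepsilon y}$.

So every tree and polygon may have a cumulant of size $N^{1-v}$. The row and column correlations $r$ and $c$ are examples.

To describe the spectrum, define for $|g|,|g'|<1/b$

$$\lambda(g)=\frac1g+\sum_{n\ge1}\rho_ng^{n-1},\qquad K(g)=\sum_{n\ge1}\chi_ng^n,\qquad S(g,g')=\sum_{p,q\ge1}s_{pq}g^pg'^q .$$

Let $D\subset\{|g|<1/b\}$ be a connected open set that contains $0$ and is symmetric under conjugation. Call $D$ *admissible* if $\lambda$ is injective on $D$ and $S\ne1$ on $D\times D$. If $(s_{pq})$ is positive semidefinite, Cauchy–Schwarz reduces the last condition to $S(g,\bar g)<1$ on $D$.

The image $\Omega=\lambda(D)$ is a neighbourhood of $\infty$ in the Riemann sphere. We write $g(z)$ for the inverse of $\lambda$, and set

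$$Z=\{\lambda(g):\ g\in D,\ K(g)=1\}.\tag{2}$$

Each point of $Z$ has the multiplicity of the corresponding root.

**Theorem.** *Assume (A1) and (A2), and let $D$ be admissible. Let the matrices $A_N$ be defined on one probability space in any way.*

1. *For each compact $F\subset\Omega\setminus Z$, which may contain $\infty$, there is $\delta>0$ such that for large $N$ the probability of an eigenvalue in $F$ is at most $e^{-\delta(\log N)^2}$.*
2. *Almost surely, every sufficiently small fixed disc around a point of $Z$ of multiplicity $\nu$ contains exactly $\nu$ eigenvalues, with algebraic multiplicity, for all large $N$.*
3. *Almost surely, locally uniformly on $\Omega\setminus Z$,*
$$\frac1N\sum_{ij}\big[(z-A)^{-1}\big]_{ij}\longrightarrow\frac{g(z)}{1-K(g(z))}.$$

The chain cumulants therefore select the outliers, and the cycle cumulants map them into the spectral plane. The lens cumulants limit the region in which they are visible. No other cumulant appears.

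The ensemble of Ref. [9] is the case in which the series stop at second order.

**Corollary 1.** *Let $\sigma>0$ and $|\Gamma|\le1$. Assume (A1) and (A2) with $b\le\sigma$, with $\rho_1=-1$, $\rho_2=\Gamma\sigma^2$, $s_{11}=\sigma^2$, $\chi_1=\mu$, $\chi_2=\gamma\sigma^2$, and with all other coefficients zero. Then the Theorem holds on the whole exterior of the ellipse with centre $-1$ and semi-axes $\sigma(1\pm\Gamma)$. The outliers converge to*

$$-1+\theta+\Gamma\sigma^2/\theta,\qquad\text{where }\ \theta^2-\mu\theta-\gamma\sigma^2=0,\quad|\theta|>\sigma.$$

*There is exactly one if $|\mu|>\sigma|1-\gamma|$. If $|\mu|<\sigma|1-\gamma|$, there are none for $|\gamma|<1$ and two for $|\gamma|>1$.*

This proves Eq. (1) under our assumptions. It also shows that the count in Ref. [9], one outlier if $|\mu|>\sigma(1-\gamma)$ and none otherwise, must be amended when $|\gamma|>1$. The particular matrices simulated in Ref. [9] are essentially low-rank perturbations of elliptic matrices, so they are also accessible through Ref. [3]. Corollary 1 needs no such structure.

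Beyond second order, Eq. (1) can give the wrong verdict on stability. A third cumulant of size $N^{-3}$ is enough.

**Corollary 2.** *There are two ensembles satisfying (A1) and (A2), with the same limiting $\mu,\sigma,\Gamma,\gamma,r,c$, for which the following holds almost surely. The first has an eigenvalue converging to $1/2$. For large $N$, all eigenvalues of the second have negative real part. Moreover, for each $n\ge3$ there is an ensemble satisfying (A1) and (A2) with $\mu=\Gamma=\gamma=0$ and $n$ outliers.*

These examples are Hebbian matrices that store sequences of weakly biased patterns. When $K(g)=\mu g$, Eq. (2) gives $\mu+\sum_n\rho_n\mu^{1-n}$, which has the form found in Ref. [8]. When all $\rho_n$ vanish, part 3 has the form of the transfer-function identity of Ref. [10].

In summary, under (A1) and (A2) three families of cumulants determine the spectrum in $\Omega$. We do not prove that the bulk fills the complement of $\Omega$. The Theorem also says nothing beyond $|g|<1/b$ or about heavy-tailed elements. Extending it to several populations, where $g$ would become a vector, is a natural next step.

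---

# Supplemental Material

## I. Further properties of the ensemble

Let $e=N^{-1/2}(1,\dots,1)^T$ and $J=ee^T$. We freely enlarge $\Lambda$ while keeping $\Lambda=N^{o(1)}$.

Cumulants of independent matrices add. Hence (A1) and (A2) are preserved under sums of independent matrices, with the larger $b$ and the smaller $\varepsilon$, and the coefficients add. In particular, for real $u$, adding $uI$ shifts $\rho_1$ by $u$, and adding $uJ$ shifts $\chi_1$ by $u$. Neither changes which sets are admissible.

Put $P(g,g')=\sum_{p,q\ge1}\rho_{p+q}g^pg'^q$. Then

$$\lambda(g)-\lambda(g')=\frac{g'-g}{gg'}\,\big[1-P(g,g')\big].$$

An injective holomorphic function has non-vanishing derivative. Thus $P\ne1$ on all of $D\times D$ when $D$ is admissible.

## II. Calculation of the outlier eigenvalues

The Theorem follows from one estimate, in which $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Proposition.** *Make the assumptions of the Theorem. Let $V\ni\infty$ be a connected open set, bounded by finitely many disjoint smooth Jordan curves, with $\overline V\subset\Omega\setminus Z$. Uniformly over polynomials $f$ of degree at most $L/2$,*

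$$\mathbb E\|f(A)\|_2^2\le N^{1+o(1)}\max_{\partial V}|f|^2 .$$

Section A deduces the Theorem, and Sections B–E prove the Proposition.

Several ingredients have precedents. The subtraction in Section B extends the one defining free Appell polynomials [13], and ladder sums are standard in planar diagrammatics [14]. The power counting is in the spirit of Refs. [15,16]. Reducing long walks to diagrams of controlled complexity follows the high-moment method, as in Ref. [17].

### A. Finding the outliers from the moment bound

*Proof of part 1.* The set $\Omega\setminus Z$ is open and connected, so there is a set $V\supset F$ as in the Proposition.

We use Hilbert's lemniscate theorem [18, Theorem 5.5.8]. It states that if $E\subset\mathbb C$ is compact with connected complement and $U$ is a neighbourhood of $E$, then some polynomial satisfies $|p|>\max_E|p|$ outside $U$. Take $E$ to be the complement of $V$, and $U=\mathbb C\setminus F$. After normalising $p$ and taking a power, we have $|p|\le1$ on $E$ and $|p|\ge2$ on $F$.

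Let $f=p^d$ with $d=\lfloor L/(2\deg p)\rfloor$. An eigenvalue in $F$ forces $\|f(A)\|_2\ge2^d$. By Markov's inequality, this has probability at most $N^24^{-d}$ for large $N$.

*Proof of part 3.* Set $\varphi_N(z)=e^T(z-A)^{-1}e$ and $\varphi=g/(1-K(g))$. We have

$$\det(z-A-uJ)=\det(z-A)\,[1-u\varphi_N(z)].\tag{3}$$

So every solution of $\varphi_N=1/u$ is an eigenvalue of $A+uJ$. This includes $u=0$, with $1/0=\infty$.

For $A+uJ$, the set (2) is $Z_u=\{z\in\Omega:\varphi(z)=1/u\}$. These sets are discrete in $\Omega$ and pairwise disjoint. By part 1 and the Borel–Cantelli lemma, the following holds almost surely:

> (∗) For each rational $u$ and each compact $F\subset\Omega\setminus Z_u$, the matrix $A+uJ$ has no eigenvalue in $F$ for large $N$.

Fix such an outcome. Every point of $\Omega$ then has a neighbourhood on which $\varphi_N$ omits three fixed values for large $N$. By Montel's three-value theorem, every subsequence has a further subsequence that converges locally uniformly on $\Omega$ in the spherical metric.

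Let $\psi$ be such a limit. Since $\varphi_N(\infty)=0$, the function $\psi$ is meromorphic and vanishes at $\infty$. Near $\infty$ the convergence is therefore uniform in the usual sense. Each $\varphi_N$ equals $z^{-1}+O(z^{-2})$, so the same holds for $\psi$.

Hence, for large integers $u$, there are points $z_u\to\infty$ with $\psi(z_u)=1/u$. By Hurwitz's theorem, $z_u$ is a limit of solutions of $\varphi_N=1/u$. Then (∗) gives $z_u\in Z_u$, so $\psi(z_u)=\varphi(z_u)$. The identity theorem, applied at $\infty$, gives $\psi=\varphi$. Thus the whole sequence converges to $\varphi$.

*Proof of part 2.* Let $z_0\in Z$ have multiplicity $\nu$. Take a closed disc in $\Omega$ around $z_0$ containing no other point of $Z_0\cup Z_1$. In this disc, $1-\varphi$ has no zero and has a single pole, of order $\nu$.

By part 3, $1-\varphi_N$ has winding number $-\nu$ along the boundary for large $N$. By (∗), $\det(z-A-J)$ has no zero in the disc. Equation (3) with $u=1$ now shows that $\det(z-A)$ has exactly $\nu$ zeros there. ∎

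### B. Resummation of cycles and chains

In Sections B and C, series are formal power series in $g=g(z)$ and $g'=g(z')$. Only finitely many terms contribute to each coefficient.

Put $\Sigma=\sum_ng^{n-1}(\rho_nI+\chi_nJ)$ and $h=K/(1-K)$. Then $z-A=g^{-1}(I-KJ)-(A-\Sigma)$, and so

$$(z-A)^{-1}=\sum_{d\ge0}\mathcal G\,[(A-\Sigma)\mathcal G]^d,\qquad \mathcal G=g(I+hJ).$$

A *word* is a finite, possibly empty, string of letters $A$ and $J$ with no two $J$'s adjacent. Two consecutive letters of a word are *neighbours*. A *run* is a non-empty set of consecutive letters $A$ in a word, not necessarily maximal. Expanding the series gives

$$(z-A)^{-1}=\sum_w g^{1+\#A}\,h^{\#J}\,{:}w{:}\ .$$

Here ${:}w{:}$ is a sum over all families of disjoint runs in $w$. Each term is the matrix product obtained by replacing every chosen run, of length $n$ say, by $-(\rho_nI+\chi_nJ)$.

Expand $(z'-A^T)^{-1}$ in the same way, using words $w'$ in $A^T$ and $J$. To compute $\mathrm{Tr}({:}w{:}\,{:}w'{:})$, arrange the string $ww'$ around a circle. Each gap between letters is a *corner* and carries a summation index. A letter running from index $i$ to index $j$ stands for $a_{ij}$, $a_{ji}$ or $1/N$, according as it is $A$, $A^T$ or $J$.

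*Mark* the corner where the string closes and the corner where $w$ meets $w'$. A non-empty string has one or two marked corners, and the unmarked corners are exactly those between neighbours. The empty string has trace $N$.

The moment–cumulant formula gives

$$\mathbb E\,\mathrm{Tr}({:}w{:}\,{:}w'{:})=\sum_{\rm indices}N^{-\#J}\sum_\pi\prod_{B\in\pi}\big[\kappa(H_B)-\vartheta_B\big].\tag{4}$$

The sum is over partitions $\pi$ of the letters $A$ and $A^T$, and $H_B$ is the motif of the block $B$. If $B$ is a run of length $n$ from index $i$ to index $j$, then

$$\vartheta_B=\rho_nN^{1-n}\delta_{ij}+\chi_nN^{-n}.$$

Otherwise $\vartheta_B=0$. To check (4), note that summing $\vartheta_B$ over its $n-1$ inner indices gives $(\rho_nI+\chi_nJ)_{ij}$.

### C. Resummation of ladders

A *splitting* of a block $B$ writes it as a disjoint union of two runs, ordered by position, and chooses a sense, *parallel* or *opposite*. The opposite sense is not allowed if $B$ is itself a run.

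Suppose the two runs have lengths $p$ and $q$, and go from $i$ to $j$ and from $i'$ to $j'$. Define

$$\tau=N^{1-p-q}\,t_{pq}\times\begin{cases}\delta_{ii'}\delta_{jj'}&\text{(parallel)},\\ \delta_{ij'}\delta_{ji'}&\text{(opposite)}.\end{cases}$$

Here $t_{pq}=s_{pq}$ for parallel runs in the same word and for opposite runs in different words. In the other two cases $t_{pq}=\rho_{p+q}$. Set

$$\kappa^\circ(B)=\kappa(H_B)-\vartheta_B-\sum_{\text{splittings of }B}\tau .$$

Put $y(B)=1$ if $B$ is a run and $H_B$ is a chain, or if $B$ is a union of at most two runs and $H_B$ is a polygon. Otherwise put $y(B)=y(H_B)$.

**Lemma 1.** *After enlarging $\Lambda$, every block with $n\le L$ letters satisfies*

$$|\kappa^\circ(B)|\le b^n\Lambda^{x+k}N^{k-v-\varepsilon y(B)},$$

*where $x,k,v$ refer to $H_B$.*

*Proof.* A term $\tau$ can be non-zero only if $H_B$ is connected and has even degrees. There are four cases.

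- *$B$ is a run and $H_B$ is a chain.* Only $\chi_nN^{-n}$ is subtracted, and (A1) applies.

- *$B$ is a run and $H_B$ is a polygon.* Then $H_B$ is a cycle. A non-zero parallel $\tau$ would make the first of its two runs a closed trail on a proper subset of the edges, which is impossible. So (A1) applies, with an extra error $\chi_nN^{-n}$ that is within the bound.

- *$B$ is a union of two runs but not a run, and $H_B$ is a polygon.* The two runs are uniquely determined and form complementary arcs between two distinct vertices. Exactly one sense has non-zero deltas. Its coefficient $t_{pq}$ is the one that (A1) assigns to the lens or cycle $H_B$.

- *All other blocks.* Here (A2) bounds $\kappa(H_B)$. If a subtracted term is non-zero, then $H_B$ is connected and is not a polygon, so $y=\beta=n-v+1$. The term $\chi_nN^{-n}$ is $O(b^nN^{1-v-\beta})$. There are $O(n)$ other terms, each $O(b^nN^{1-v-(\beta-1)})$, and they vanish unless all degrees are even. In that case $\beta\ge2$, so $\beta-1\ge\varepsilon\beta$. ∎

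Insert $\kappa(H_B)-\vartheta_B=\kappa^\circ(B)+\sum\tau$ into (4) and expand the product. Call a block *ordinary* if it receives $\kappa^\circ$, and a *rung* if it receives a term $\tau$. We now perform two exact summations.

First, sum over the $p+q-2$ inner indices of each rung, shrink each of its two runs to one letter, and sum over $p$ and $q$. The rung becomes a pair of letters with value

$$N^{-1}\,\delta\delta\;\Phi(g_1,g_2).$$

Here $\delta\delta$ is the product of deltas in $\tau$, the function $\Phi$ is $S$ or $P$, and $g_1,g_2\in\{g,g'\}$ are the variables of the words containing the two letters. The letters of an opposite rung are never neighbours.

Second, number all letters along $ww'$, and consider a rung at positions $l<l'$. It is *followed* by a rung at $l+1,l'+1$ if both are parallel, and by a rung at $l+1,l'-1$ if both are opposite. In each case we require the corresponding letters to be neighbours.

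Each rung follows at most one rung and is followed by at most one, and $l$ increases at each step. So the rungs split uniquely into maximal sequences, called *ladders*.

A ladder of $d$ rungs occupies two disjoint intervals, and all its rungs have the same factor $\Phi(g_1,g_2)$. Summing its inner indices produces $N^{d-1}$. Its value is therefore $N^{-1}\delta\delta\,\Phi^d$.

Collapse each ladder to one rung. The resulting configuration of words, blocks and senses is *reduced*: no rung follows another, no opposite rung consists of neighbours, and no two $J$'s are neighbours. Conversely, replacing each rung of a reduced configuration by a ladder of any length recovers every configuration exactly once. Neither summation changes which ordinary letters are neighbours, so the factors $\kappa^\circ$ are unaffected. We obtain

$$\mathbb E\,\mathrm{Tr}\,(z-A)^{-1}(z'-A^T)^{-1}=\sum_{\mathcal C\ \rm reduced}W_{\mathcal C}(g,g')\,T_{\mathcal C},\tag{5}$$

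where

$$W_{\mathcal C}=g^{n+1}g'^{\,n'+1}h(g)^jh(g')^{j'}\prod_{\rm rungs}\frac{\Phi}{1-\Phi},\qquad T_{\mathcal C}=\sum_{\rm indices}N^{-j-j'}\prod_{\rm rungs}\frac{\delta\delta}{N}\prod_{\rm ordinary}\kappa^\circ(B).$$

In these formulas, $n,n'$ count the ordinary letters and $j,j'$ count the $J$'s in the two words.

### D. Diagrammatic formalism and power counting

A *diagram* is a non-empty reduced configuration together with a partition of its corners into *vertices*. The partition records which indices are equal, and it must respect the deltas of the rungs. The letters become the edges of a closed walk, so they form a connected multigraph with even degrees.

Regard each $J$ as a block too, and call the rungs and the $J$'s *links*. A link has two vertices or one, and we set $y(B)=0$ or $1$ respectively. Its factor $N^{-1}$ is then at most $N^{k-v-\varepsilon y(B)}$, as in Lemma 1. Every block satisfies

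$$k\le y(B)+1,\qquad\beta\le y(B)+1.\tag{6}$$

A *piece* is a connected component of a block. A vertex is *shared* if it lies in at least two pieces, and *private* otherwise. Let $\mathcal I$ be the bipartite incidence graph of pieces and shared vertices. It is connected. Put

$$Y=\sum_By(B),\qquad m=\beta(\mathcal I)+Y.$$

A diagram accounts for at most $N^{\#\rm vertices}$ choices of indices. Its total power of $N$ is therefore at most

$$\#{\rm vertices}+\sum_B(k-v)-\varepsilon Y=1-\beta(\mathcal I)-\varepsilon Y\le1-\varepsilon m.\tag{7}$$

The equality holds because private vertices cancel, leaving the number of nodes of $\mathcal I$ minus its number of edges.

Call a corner *smooth* if it is unmarked, is the only corner at its vertex, and joins two letters of the same ordinary block. Cutting at all other corners divides the string into *strands*. Each letter of a link is a strand by itself.

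**Lemma 2.** *A diagram has at most $C_0(m+1)$ strands, where $C_0$ is an absolute constant.*

*Proof.* Call a piece *exceptional* if its block has $y(B)\ge1$, or if it contains both letters at a marked corner. By (6), the number $X$ of exceptional pieces is at most $2Y+2$. Every other piece is a whole block, and is a tree or a polygon.

*Step 1. A non-exceptional piece with at most two shared vertices is a link with exactly two.*

Suppose the piece is a tree. Its leaves are shared, because degrees in the walk are even. So it is a path with private inner vertices, each carrying one unmarked corner. If it were ordinary, it would be a run forming a chain, giving $y(B)=1$. Hence it is a $J$.

Suppose it is a polygon. It has a shared vertex, since otherwise it would be the whole string and so be exceptional. Its shared vertices cut it into one or two arcs of neighbouring letters. If it were ordinary, we would again have $y(B)=1$. Hence it is a rung with two distinct vertices.

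No corner joins the two letters of this rung. A marked corner would make it exceptional. An unmarked corner would make the letters neighbours, so the rung would be parallel, and its deltas would identify its two vertices. Both vertices are therefore shared.

*Step 2. There are few branching or exceptional nodes.*

Let $\mathcal N$ consist of the exceptional pieces and all nodes of $\mathcal I$ of degree at least three. By Step 1, all other nodes have degree two. Let $\Delta$ be the sum of the degrees in $\mathcal N$.

We have $\sum(\deg-2)=2\beta(\mathcal I)-2$, and $\deg\le3(\deg-2)$ when $\deg\ge3$. Consequently

$$\Delta\le6\beta(\mathcal I)+6X,\qquad|\mathcal N|\le X+\Delta .$$

Both quantities are $O(m+1)$.

*Step 3. There are at most $\Delta+4$ pieces outside $\mathcal N$.*

These pieces are links. Suppose that two of them meet at a vertex outside $\mathcal N$ that carries no marked corner. By parity, both are $J$'s or both are rungs. Two $J$'s would be neighbours, which is excluded.

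For two rungs, Step 1 shows that each of the two corners at the vertex joins one rung to the other. The letters of a parallel rung both enter the vertex or both leave it. In an opposite rung, one enters and one leaves. So the two rungs have the same sense and one follows the other, which is also excluded.

Now choose one vertex of each link outside $\mathcal N$. There are three possibilities:

- the vertex is in $\mathcal N$;
- it is outside $\mathcal N$ and its other piece is in $\mathcal N$;
- it is outside $\mathcal N$ and carries a marked corner.

The first two cases assign distinct edges of $\mathcal I$ incident to $\mathcal N$ to distinct links. The third accounts for at most four links.

*Step 4. The pieces in $\mathcal N$ have few strands.*

Let $\mathcal P\in\mathcal N$ be an ordinary piece with $M_{\mathcal P}$ strands, whose ends occupy $v'$ vertices. Then $M_{\mathcal P}=v'-1+\beta(\mathcal P)$.

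Each of these vertices is shared, or carries a marked corner, or is private of degree at least four. Hence $v'\le\deg_{\mathcal I}\mathcal P+2+M_{\mathcal P}/2$, which gives

$$M_{\mathcal P}\le2\big(\deg_{\mathcal I}\mathcal P+\beta(\mathcal P)+1\big).$$

By (6), the sum of $\beta(\mathcal P)$ over these pieces is at most $Y+|\mathcal N|$. Each link has at most two strands. Steps 2 and 3 now finish the proof. ∎

### E. Final expression for the moment bound

Let $\bar f$ be $f$ with conjugated coefficients, so that $f(A)^*=\bar f(A^T)$. Multiply (5) by $f(z)\bar f(z')$ and take the coefficient of $(zz')^{-1}$. This gives

$$\mathbb E\|f(A)\|_2^2=\sum_{\mathcal C}c_{\mathcal C}T_{\mathcal C},\qquad c_{\mathcal C}=\oint\!\!\oint f(z)\bar f(z')\,W_{\mathcal C}\,\frac{dz}{2\pi i}\frac{dz'}{2\pi i},$$

with both integrals over large circles.

Each letter contributes at least one power of its variable $g$ or $g'$ to $W_{\mathcal C}$. So $c_{\mathcal C}=0$ if either word has more than $\deg f$ letters. Only configurations with at most $L$ letters remain, and Lemma 1 applies to them.

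By admissibility and Section I, $W_{\mathcal C}$ is holomorphic on $(\Omega\setminus Z)^2$. Move the contours to $\partial V$ and its mirror image. With $t=\max_{\partial V}|g|<1/b$, we get

$$|c_{\mathcal C}|\le C_1^{1+\#\rm links}\;t^{\#\text{ordinary letters}}\;\max_{\partial V}|f|^2,$$

where $C_1$ does not depend on $N$, $f$ or $\mathcal C$.

A diagram with $M\le L$ strands is determined by the following data:

- the word and the kind of each strand (ordinary, $J$, parallel or opposite);
- the partition of the strands into blocks;
- the partition of the $M$ non-smooth corners into vertices;
- the lengths of the ordinary strands.

The first three items allow at most $(8L^2)^M$ choices. An ordinary block with $M_B$ strands has $x\le2M_B$ and $k\le M_B$. After summing over its length, each ordinary strand therefore costs at most $\Lambda^3\sum_{p\ge1}(bt)^p=O(\Lambda^3)$. Each link costs $C_1$.

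By Lemma 2 and (7), the diagrams with a given $m$ contribute at most

$$\Lambda_1^{m+1}N^{1-\varepsilon m}\max_{\partial V}|f|^2,$$

where $\Lambda_1=N^{o(1)}$ does not depend on $m$ or $f$. The empty string contributes $O(N)\max_{\partial V}|f|^2$. Since $\Lambda_1N^{-\varepsilon}\to0$, summing over $m\ge0$ proves the Proposition, and hence the Theorem. ∎

## III. The spectrum with pair correlations only

*Proof of Corollary 1.* Here $S=\sigma^2gg'$ and $P=\Gamma\sigma^2gg'$, so $D=\{|g|<1/\sigma\}$ is admissible. The map $\lambda(g)=-1+1/g+\Gamma\sigma^2g$ takes $D$ onto the exterior of the ellipse. With $\theta=1/g$, the equation $K=1$ becomes

$$q(\theta):=\theta^2-\mu\theta-\gamma\sigma^2=0.$$

We count roots using $q(\pm\sigma)=\sigma[\sigma(1-\gamma)\mp\mu]$. If $|\mu|>\sigma|1-\gamma|$, these values have opposite signs, so exactly one root has modulus above $\sigma$.

Suppose that $|\mu|<\sigma|1-\gamma|$. For $\gamma>1$ both values are negative, so both roots lie outside $[-\sigma,\sigma]$. For $\gamma<1$ both values are positive. The roots are then complex conjugates or lie in the same component of $\mathbb R\setminus\{\pm\sigma\}$. Their product is $-\gamma\sigma^2$, which gives the stated count. ∎

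For $\mu\gamma\neq0$, the root $\theta=\frac\mu2\big(1+\sqrt{1+4\gamma\sigma^2/\mu^2}\big)$ gives Eq. (1), because $\sigma^2/\theta=(\theta-\mu)/\gamma$.

## IV. Generating ensembles that satisfy the assumptions

In this section the basic random variables have laws independent of $N$, with $n$th absolute moments at most $(Cn)^{Cn}$. Their joint cumulants obey a bound of the same form. We take $\Lambda$ to be a large power of $\log N$.

### A. Pair correlations

Consider any Gaussian ensemble with the covariances of Ref. [9], diagonal $-1$, and no correlation between elements without a common index. It satisfies the hypotheses of Corollary 1, since only cumulants with $n\le2$ occur.

The non-Gaussian sampling scheme of Ref. [9] has, to leading order, the form

$$a_{ii}=-1,\qquad a_{ij}=\frac{\mu+\xi_i+\xi_j'}{N}+\frac{\omega_{ij}}{\sqrt N}\quad(i\ne j).$$

The pairs $(\xi_i,\xi'_i)$ and the pairs $(\omega_{ij},\omega_{ji})$, $i<j$, form two independent i.i.d. centred families. The first has covariance $\gamma\sigma^2$. The second has variances $\sigma^2$ and covariance $\Gamma\sigma^2$.

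The pair $(\xi_i,\xi_i')$ contributes to $\kappa(H)$ only if every edge touches $i$. It then carries the power $N^{-n}=N^{1-v-\beta}$.

The pair $(\omega_{ij},\omega_{ji})$ contributes only if every edge joins $i$ and $j$. It then carries $N^{-n/2}$, and $n/2\ge1+\beta/4$ for $n\ge3$.

In both cases $x\ge n$ when $n\ge3$, so the constants are absorbed into $b^n\Lambda^{x+1}$ for any fixed $b>0$. No cycle, chain or lens with $n\ge3$ receives a contribution. The hypotheses of Corollary 1 thus hold with $\varepsilon=1/4$.

### B. Correlations of all orders

Fix $\alpha>0$, a real $d\times d$ matrix $Q$ and a vector $\zeta\in\mathbb R^d$. Let $\eta\in\mathbb R^d$ be a centred random vector with identity covariance. Define

$$A=\frac1N\sum_{l=1}^{\lfloor\alpha N\rfloor}\Xi_lQ\,\Xi_l^T,\tag{8}$$

where all rows of the $N\times d$ matrices $\Xi_l$ are independent copies of $\eta+\zeta/\sqrt N$.

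**Lemma 3.** *The ensemble (8) satisfies (A1) and (A2) with $\varepsilon=1/2$, with any $b$ above the spectral radius of $Q$, and with*

$$\rho_n=\alpha\,\mathrm{Tr}\,Q^n,\qquad\chi_n=\alpha\,\zeta^TQ^n\zeta,\qquad s_{pq}=\alpha\,\mathrm{Tr}\,Q^p(Q^T)^q .$$

*Proof.* The Leonov–Shiryaev formula [19] writes a joint cumulant of products as a sum over those partitions of the factors that connect all the products. Each partition contributes the product of the cumulants of its parts. By independence of the rows,

$$\kappa(H)=\lfloor\alpha N\rfloor N^{-n}\sum_{H'}\mathrm{val}(H').$$

The sum is over the ways of splitting the vertices of $H$ that leave a connected multigraph $H'$. The value of $H'$ is the tensor contraction with $Q$ on each edge and a cumulant tensor of $\eta+\zeta/\sqrt N$ at each vertex. A leaf carries $\zeta/\sqrt N$, and a vertex of degree two carries the identity.

If $H$ is disconnected, the sum is empty. Otherwise at most $\beta$ plain vertices are split, and $\beta\le1+x/2$. So there are at most $(n+1)^\beta(x+1)^x$ terms, and each has $x(H')\le2x+2$.

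Contracting along the plain vertices of $H'$ leaves at most $x+1$ powers of $Q$, with $\|Q^p\|\le Cb^p$. Apart from powers of $N$, the sum is therefore at most $b^n\Lambda^{x+1}$.

If $H'$ has $\ell$ leaves, its power of $N$ is $N^{1-v}N^{-(\beta+\ell/2-1)}$. So (A2) follows from $\beta+\ell/2-1\ge y/2$. This inequality is clear for polygons and for $\beta\ge2$. If $H$ is a tree, then $\ell\ge2$. If $\beta=1$ and $H$ is not a polygon, then $\ell\ge1$.

For a chain, only $H'=H$ occurs. For a cycle or lens there are also $n$ terms with one split vertex, each carrying an extra $1/N$. The term $H'=H$ gives the stated coefficients, which proves (A1). ∎

As a check, let $Q$ be the outer product of two unit vectors with overlap $\tau$, where $|\tau|<\sqrt\alpha/2$. In the variable $w=g/(1-\tau g)$ we have $S=\alpha ww'$ and $\lambda=\tau(1+\alpha)+1/w+\alpha\tau^2w$. The set $|w|<\alpha^{-1/2}$ is admissible. Its image is the exterior of the ellipse with centre $\tau(1+\alpha)$ and semi-axes $\sqrt\alpha(1\pm\tau^2)$, which is the ellipse known for non-Hermitian Wishart matrices [20].

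*Proof of Corollary 2.* In (8), let $Q$ have ones on the superdiagonal and zeros elsewhere, with $d=n+1\ge4$. Take $\zeta=(\zeta_1,0,\dots,0,\zeta_d)$, and subtract the identity from $A$. Since $Q$ is nilpotent, any $b>0$ is allowed, and

$$\lambda=-1+\frac1g,\qquad K=\alpha\zeta_1\zeta_d\,g^n,\qquad S=\alpha\sum_{p=1}^n(d-p)(gg')^p .$$

The limiting pair statistics are

$$\mu=\Gamma=\gamma=0,\qquad\sigma^2=n\alpha,\qquad r\sigma^2=\alpha\zeta_d^2,\qquad c\sigma^2=\alpha\zeta_1^2 .$$

They do not depend on the sign of $\zeta_d$. The disc $\{S(g,\bar g)<1\}$ is admissible and does not depend on $\zeta$. For large $|\zeta_1\zeta_d|$, the Theorem gives $n$ outliers $-1+\theta$, where $\theta^n=\alpha\zeta_1\zeta_d$.

Finally take $n=3$, $\alpha=1/10$ and $\alpha\zeta_1\zeta_4=\pm(3/2)^3$. The disc $|g|<1.1$ is admissible, because $|S|<0.84$ there. Its image contains the closed right half-plane. With the plus sign, an outlier converges to $1/2$. With the minus sign, the points of $Z$ have real parts $-1/4$, $-1/4$ and $-5/2$. Part 1 and the Borel–Cantelli lemma then exclude eigenvalues from the closed right half-plane for all large $N$. ∎

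## References

1. R. M. May, Nature **238**, 413 (1972).
2. T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).
3. S. O'Rourke and D. Renfrew, Electron. J. Probab. **19**, no. 43 (2014).
4. Y. Han, arXiv:2408.00567.
5. F. Benaych-Georges and J. Rochet, Probab. Theory Relat. Fields **165**, 313 (2016).
6. J. Alt and T. Krüger, arXiv:2005.13533.
7. P. V. Aceituno, T. Rogers and H. Schomerus, arXiv:1812.07055.
8. P. Bousseyroux and M. Potters, arXiv:2601.10427 and arXiv:2601.09360.
9. J. W. Baron, T. J. Jewell, C. Ryder and T. Galla, arXiv:2108.06225.
10. Y. Hu, S. L. Brunton, N. Cain, S. Mihalas, J. N. Kutz and E. Shea-Brown, arXiv:1605.09073.
11. Y. Shao, D. Dahmen, S. Recanatesi, E. Shea-Brown and S. Ostojic, *Impact of local connectivity patterns on excitatory-inhibitory network dynamics*, PRX Life (2025).
12. F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic and O. Barak, arXiv:1909.04358.
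13. M. Anshelevich, *Appell polynomials and their relatives*, Int. Math. Res. Not. (2004).
14. R. A. Janik, M. A. Nowak, G. Papp and I. Zahed, Nucl. Phys. B **501**, 603 (1997).
15. C. Male, *Traffic distributions and independence*, Mem. Amer. Math. Soc. **267** (2020).
16. D. Bernard and L. Hruza, Random Matrices Theory Appl. **13**, 2450014 (2024).
17. O. N. Feldheim and S. Sodin, Geom. Funct. Anal. **20**, 88 (2010).
18. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
19. V. P. Leonov and A. N. Shiryaev, Theory Probab. Appl. **4**, 319 (1959).
20. G. Akemann, S.-S. Byun and N.-G. Kang, Ann. Henri Poincaré **22**, 1035 (2021).
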